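# The Hydra in the Scree Plot: Counting the Principal Components Created by Moving Factor Loadings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that prices have finitely many factors at each instant, and that the loadings are Itô processes. How many factors does principal component analysis (PCA) report when it is applied to the whole sample? The analyst faces a hydra, since every component that is removed exposes another. This article counts the heads. First, the integrated covariance matrix of $d$ assets obeys a Weyl law: its $k$th eigenvalue is asymptotically $d\ell^2/(\pi k)^2$, where $\ell$ is an explicit length of the loading path. The law survives microstructure noise and asynchronous sampling, and it gives the exact rate at which information criteria diverge. Second, with $m$ returns per asset, the number of sample eigenvalues above the Marchenko–Pastur edge is of order $(md)^{1/4}$, and we find the constant. Third, this constant is not determined by the population spectrum. When an asset's loadings respond to its own returns, there are strictly more outliers than the Baik–Ben Arous–Péché threshold predicts.

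**KEYWORDS:** Factor model; High dimensionality; High frequency; Leverage effect; Number of factors; Spiked covariance; Weyl law

## 1. Introduction

Laloux et al. (1999) compared the correlation matrix of some four hundred stocks with a matrix of pure noise. Most eigenvalues fell inside the noise band, and a few percent lay above it. It has since become common to regard each such outlier as a source of risk.

We shall see that a single source of risk can produce as many outliers as one likes, provided that the exposures to it move.

The setting is the factor model of Chen, Mykland, and Zhang (2020), henceforth CMZ, which has Itô loadings and allows a leverage effect. In their Section 1.3, CMZ argue for PCA on the spot covariance matrix, on the ground that its eigenvalues may differ from those of the integrated matrix by an amount of order $d$. This leaves open what PCA on the integrated matrix does find.

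Here is the answer in the simplest case. Take one factor with volatility $\sigma_F$, and $d$ assets with idiosyncratic volatility $\sigma$. Let each beta diffuse with volatility $\xi$, and let its shocks have correlation $\rho$ with the asset's own idiosyncratic return. With $m$ returns on $[0,1]$, the number of eigenvalues of the realized covariance matrix above the noise edge $\sigma^2(1+\sqrt{d/m})^2$ is asymptotically

$$
\frac{\xi\sigma_F}{\pi\sigma}\Big(\sqrt{md}+\rho^2d\Big)^{1/2}. \tag{1}
$$

The law of the covariance process does not involve $\rho$. The count does.

### 1.1. Counting Factors (in Statistics and Econometrics)

The information criteria of Bai and Ng (2002) were carried to high frequency data with constant loadings by Aït-Sahalia and Xiu (2017) and Dai, Lu, and Xiu (2019). A break in the loadings adds finitely many static factors (Breitung and Eickmeier 2011), while sufficiently small instability leaves PCA consistent (Bates et al. 2013). Kong et al. (2023) study the discrepancy between global and local PCA. Reiß and Winkelmann (2023) bound the extra eigenvalues that arise from averaging low rank matrices over time. Lagged loadings can also generate infinitely many static factors (Gersing et al. 2023).

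The closest work concerns panels whose *observations* have unit roots. There the $k$th eigenvalue decays like $k^{-2}$, for fixed $k$, and information criteria diverge (Zhang, Pan, and Gao 2018; Onatski and Wang 2021). Onatski and Wang (2022) find the bulk spectrum for independent Brownian paths. With one factor and independent Brownian loadings, our population matrix is theirs, so the exponent $-2$ is not new. It comes from the Karhunen–Loève expansion. Weyl asymptotics for a fixed integral operator are likewise classical (Birman and Solomyak 1970).

### 1.2. Counting Outliers (in Random Matrix Theory)

A population spike produces a sample outlier when it exceeds the BBP threshold (Baik, Ben Arous, and Péché 2005; Baik and Silverstein 2006; Benaych-Georges and Nadakuditi 2012). Huang (2018) and Cai, Han, and Pan (2020) allow the number of spikes to grow. These results concern a signal that is deterministic or independent of the noise.

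Moving loadings produce a signal of full rank, whose eigenvalues pass through the threshold without a gap. Under leverage, its eigenvectors are also built from the very noise against which they are to be detected.

### 1.3. Itô Loadings and High Frequency Data

Theorem 1 establishes the Weyl law for every $k\to\infty$ with $k=o(d)$. It allows several factors, random coefficients, and leverage, and it assumes neither stationarity nor independence across assets. Corollary 1 transfers the law to estimators for noisy and asynchronous data.

The main result is Theorem 2, which counts the sample eigenvalues above any level down to the noise edge itself. To my knowledge, neither this count nor its dependence on leverage has been obtained before.

Three tools are borrowed. One is the calculus of negligible matrix sequences from locally Toeplitz theory (Garoni and Serra-Capizzano 2017). Another is the Birman–Schwinger method of counting eigenvalues through a resolvent. The third is integration by parts in the Wishart density, which here takes the place of a local law at the edge.

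### 1.4. Organization and Notation

Section 2 gives the model, Section 3 the Weyl law, and Section 4 the number of outliers. Section 5 discusses magnitudes and limitations. The proofs are in Appendices A–D.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_k(H)$ for the $k$th largest eigenvalue. Let $\mathcal N(x;H)$ be the number of eigenvalues of a symmetric $H$ above $x$, and $\nu(x;M)$ the number of singular values of $M$ above $x$. We often use

$$
\begin{gathered}
\nu(x+x';M+M')\le\nu(x;M)+\nu(x';M'),\\
\nu(xx';MM')\le\nu(x;M)+\nu(x';M'),\qquad \nu(x;M)\le\|M\|_F^2/x^2 .
\end{gathered}\tag{2}
$$

The first inequality also holds for $\mathcal N$. Limits are as $d\to\infty$. The constant $C$ may change between lines, and $a\lesssim b$ means $a\le Cb$.

## 2. Basic Setup

### 2.1. The Model

On $[0,1]$, the $d$ efficient log prices satisfy

$$
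dX_t=\mu_t\,dt+B_t\,dF_t+dZ_t .
$$

Here $F$ is a standard Brownian motion of fixed dimension $q$. The continuous martingale $Z$ has spot covariance $s_t$, and $[F,Z]=0$. Factor volatilities are absorbed into $B_t$, so the spot covariance of $X$ is $c_t=B_tB_t^\top+s_t$. Put

$$
A=\int_0^1B_tB_t^\top dt,\qquad \Sigma=\int_0^1c_t\,dt .
$$

The columns of $B$ evolve as

$$
dB^a_t=\alpha^a_t\,dt+\Gamma^a_t\,dW^0_t+\Omega^a_t\,dW_t,\qquad 1\le a\le q .
$$

The Brownian motion $W^0$ has fixed dimension and includes $F$. The Brownian motion $W$ is independent of $W^0$ and has any finite dimension, at least $d$. The filtration is generated by $(W^0,W)$ and an independent initial $\sigma$-field. All values of $d$ share one probability space.

**Assumption 1 (Regularity of the loadings).** There are a constant $C$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $d,a,b,t,u$:

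1. $E|B^a_0|^2+E|\alpha^a_t|^2+E\|\Gamma^a_t\|_F^2\le Cd$, and $\|s_t\|\le C$;
2. $E\|\Omega^a_t\Omega^{a\top}_t\|_F^2\le Cd$;
3. $E\|\Gamma^a_t-\Gamma^a_u\|_F^2+E\|\Omega^a_t-\Omega^a_u\|_F^2\le d\,\omega(|t-u|)$;
4. $d^{-1}\operatorname{tr}(\Omega^a_t\Omega^{b\top}_t)\xrightarrow{p}v^{ab}_t$, for a measurable, possibly random, $q\times q$ process $v$.

Thus $\Gamma$ carries the market-wide shocks to the loadings, and $\Omega$ carries shocks that are spread over the cross-section. When each asset's loadings have their own driving noise, part 2 is a fourth moment bound. This is the structure of the loadings simulated in Section 6.2 of CMZ.

### 2.2. The Length of the Loading Path

For an integrable function $u$ with values in the positive semidefinite $q\times q$ matrices, define

$$
\ell(u)=\int_0^1\operatorname{tr}\big(u_t^{1/2}\big)\,dt,\qquad\text{and put }\ \ell=\ell(v).
$$

The length $\ell$ does not involve the drift of the loadings or their market-wide shocks. It is zero for constant betas with stochastic factor volatility.

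## 3. The Spectrum of the Integrated Covariance Matrix

### 3.1. A Weyl Law

**Theorem 1 (Weyl law for Itô loadings).** Under Assumption 1, if $k\to\infty$ and $k=o(d)$, then

$$
\frac{\mathcal N(d/k^2;A)}{k}\xrightarrow{p}\frac{\ell}{\pi},\qquad
\frac{k^2\lambda_k(A)}{d}\xrightarrow{p}\frac{\ell^2}{\pi^2},\qquad
\frac kd\sum_{j>k}\lambda_j(A)\xrightarrow{p}\frac{\ell^2}{\pi^2}.
$$

In the first limit, $k$ need not be an integer. The first two limits also hold for $\Sigma$ when $k=o(\sqrt d)$.

*Proof.* See Appendix B. □

The third limit measures the cost of a static model. The best $k$ constant loading vectors leave about $d\ell^2/(\pi^2k)$ of the common variation unexplained, although $q$ moving vectors explain all of it.

### 3.2. Noisy and Asynchronous Data

Let $\hat\Sigma$ be a symmetric estimator satisfying

$$
\|\hat\Sigma-\Sigma\|_F=O_p(da_n),\qquad a_n\to0. \tag{3}
$$

It is enough that the entries have mean squared error $O(a_n^2)$, uniformly. For the smoothed two-scales estimator of CMZ, this asks that the rate in their equation (5) hold uniformly in mean square.

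For a penalty $\mathcal G$, let $\hat q$ be the smallest minimizer of $d^{-1}\sum_{i>j}\lambda_i(\hat\Sigma)+j\mathcal G$ over $0\le j\le d$.

**Corollary 1 (What an information criterion estimates).** Suppose that Assumption 1 and (3) hold.

(i) If $k\to\infty$ and $k=o(\min\{d^{1/2},a_n^{-2/3}\})$, then $k^2\lambda_k(\hat\Sigma)/d\xrightarrow{p}\ell^2/\pi^2$.

(ii) If $\mathcal G\to0$ and $\mathcal G/(d^{-1}+a_n^{4/3})\to\infty$, then $\hat q\sqrt{\mathcal G}\xrightarrow{p}\ell/\pi$.

*Proof.* See Appendix B. □

Every penalty allowed by condition (37) of CMZ satisfies (ii). On the spot matrix, their Theorem 3 shows that such a penalty recovers $q$. On the integrated matrix, the same penalty measures $\ell$. Part (i) estimates $\ell$ from a single eigenvalue, without estimating any loading.

## 4. Counting Above the Noise Edge

### 4.1. Returns and Leverage

Near the noise edge, the estimation error is no longer negligible, and its structure must be specified. Write $W=(W^Z,W')$, where $W^Z$ consists of the first $d$ coordinates, and let $\Omega^0=(I_d,0)$.

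**Assumption 2 (Idiosyncratic returns and leverage).**

1. $\mu=0$ and $Z=\sigma W^Z$, for a constant $\sigma>0$.
2. $d^{-1}\operatorname{tr}(\Omega^a_t\Omega^{0\top})\xrightarrow{p}w^a_t$, for a measurable $\mathbb R^q$-valued process $w$.
3. There is a $\sigma$-field $\mathcal H$, independent of $W^Z$, such that $\Omega$, $W^0$, and $W'$ are $\mathcal H$-measurable, and $(B,\Gamma,W^Z)$ is Gaussian conditionally on $\mathcal H$.

The vector $w_t$ is the average response of an asset's loadings to its own idiosyncratic shock. Part 3 allows arbitrary loadings driven by $(W^0,W')$. It also allows Ornstein–Uhlenbeck betas correlated with $W^Z$, multiplied by stochastic factor volatilities driven by $W^0$.

Fix a bounded function $\phi$ supported in $[0,1]$ with $\int\phi^2=1$, and put $\phi_j(t)=\phi(mt-j+1)$. We observe

$$
r_j=\int\phi_j(t)\,dX_t+\epsilon_j+\epsilon'_j,\qquad 1\le j\le m. \tag{4}
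$$

The $\epsilon_j$ are iid centered Gaussian vectors with covariance $\eta^2I_d/m$, where $\eta\ge0$. They are independent of $\mathcal H$ and the price model. The $\epsilon_j'$ are arbitrary, subject to

$$
\sum_j|\epsilon_j'|^2=O_p(N/m),\qquad\text{where } N=(md)^{1/4}.
$$

Define

$$
\hat C=\sum_{j=1}^m r_jr_j^\top,\qquad \varsigma^2=\sigma^2+\eta^2,\qquad \varrho=\frac{\sigma}{\varsigma}\int\phi .
$$

The ordinary realized covariance matrix has $\phi=1$ on $[0,1]$ and $\eta=0$, so that $\varsigma=\sigma$ and $\varrho=1$.

**Remark 1 (Pre-averaging).** Let asset $i$ be observed at times $(l+u_i)/n$, for integers $l$ and arbitrary offsets $u_i$, with iid Gaussian noise of variance $\eta_0^2$. Let $n=m^2$, and let $\phi$ be twice continuously differentiable with compact support in $(0,1)$. Form $r_j$ by weighting the tick returns with $\phi_j$.

The discretized weights differ from $\phi_j$ by $O(1/m)$. The noise terms are independent, with variance $m^{-1}\eta_0^2\int(\phi')^2\,\{1+O(1/m)\}$. Hence (4) holds with $\eta^2=\eta_0^2\int(\phi')^2$ and $\sum_j|\epsilon'_j|^2=O_p(d/m^2)$, which is admissible when $d=O(m)$.

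### 4.2. The Number of Outliers

**Theorem 2 (Number of outliers).** Suppose that Assumptions 1 and 2 hold, that $d/m\to y\in[0,\infty)$, and that $m=o(d^3)$. Fix $\theta\ge1$, and let $\tau$ be a deterministic sequence with

$$
\tau=\big\{d+m+(\theta+\theta^{-1})\sqrt{md}\big\}^{1/2}+O(1).
$$

Then

$$
\frac{\mathcal N(\varsigma^2\tau^2/m;\ \hat C)}{(md)^{1/4}}
\ \xrightarrow{p}\
\frac1{\pi\varsigma}\int_0^1\operatorname{tr}\bigg[\Big(\frac{v_t}{\theta}+\frac{\varrho^2\sqrt y}{\theta^2}\,w_tw_t^\top\Big)^{1/2}\bigg]dt. \tag{5}
$$

*Proof.* See Appendices C and D. □

At $\theta=1$, the threshold is the Marchenko–Pastur edge $\varsigma^2(1+\sqrt{d/m})^2$. The $O(1)$ term also accommodates a Tracy–Widom critical value at any fixed level (Johnstone 2001). Formula (1) is the case $v=\xi^2\sigma_F^2$ and $w=\rho\xi\sigma_F$. The condition $m=o(d^3)$ says precisely that $(md)^{1/4}=o(d)$.

When $\ell>0$, the limit in (5) is continuous and strictly decreasing in $\theta$. The outliers therefore descend all the way to the edge, and on this scale no gap separates them from the bulk.

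### 4.3. Leverage and the BBP Threshold

The usual spiked model would predict one eigenvalue above the threshold of Theorem 2 for each eigenvalue of $A$ above $\varsigma^2\theta\sqrt{d/m}$. By Theorem 1, the number of these is

$$
\frac{\ell}{\pi\varsigma\sqrt\theta}\,N+o_p(N).
$$

This agrees with (5) when $w=0$. It is strictly too small when $y>0$, $\varrho\ne0$, and $\int|w_t|\,dt>0$, whatever the sign of the leverage.

Informally, the directions swept out by the loadings are partly sums of idiosyncratic returns. Such sums lean toward the directions in which the realized noise happens to be large. A weaker spike then suffices to carry an eigenvalue over the edge.

## 5. Magnitudes and Limitations

Take the example (1) with $\rho=0$, a horizon of $T$ years, and $f$ returns per year. After rescaling time, the leading term is

$$
\frac{\xi\sigma_F}{\pi\sigma}\,T^{3/4}(fd)^{1/4}.
$$

For illustration, let $\sigma_F=0.16$, $\sigma=0.25$, $\xi=0.3$, and $d=500$, with five-minute returns. The formula gives about 3 outliers for one year and about 19 for ten years, in a market with one factor. These figures are evaluations of an asymptotic formula. No simulation or empirical fit is claimed.

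Theorem 1 also suggests a diagnostic. Length is additive over adjacent periods, so $\lambda_k^{1/2}$ is asymptotically additive. When $v$ is constant, doubling the window quadruples a high-order eigenvalue created by moving loadings. It only doubles the eigenvalue of a static factor with constant variance.

Theorem 2 is narrower than Theorem 1. It requires homoscedastic idiosyncratic returns, conditionally Gaussian leverage, and disjoint averaging blocks. The count at the edge is not established here for a general idiosyncratic covariance matrix, or for the two-scales estimator.

## Appendix A. Discretizing the Loadings

Let $K\to\infty$ with $K=o(d)$. Take deterministic points $0=t_0<\dots<t_K=1$ whose spacings $h_b=t_b-t_{b-1}$ equal $(1+o(1))/K$ uniformly. Write $\Delta_bW=W_{t_b}-W_{t_{b-1}}$.

Call a sequence of random matrices $M$ *negligible* if $\nu(\delta;M)=o_p(K)$ for each $\delta>0$. Call it *tame* if, for each $\varepsilon>0$,

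$$
\lim_{x\to\infty}\limsup_d P\{\nu(x;M)>\varepsilon K\}=0 .
$$

The following rules are immediate from (2).

- Both classes are closed under sums and products. The product of a negligible and a tame sequence is negligible.
- A squared Frobenius norm, or a nuclear norm, of order $o_p(K)$ implies negligibility. Order $O_p(K)$ implies tameness.
- If $K^{-1}\mathcal N(x;H)$ converges in probability to a continuous function of $x$ on an open interval, then the limit is unchanged by a negligible symmetric perturbation of $H$, or by an $o(1)$ change in $x$.

Let $D$ be the $d\times Kq$ matrix, and $\Xi$ the $d\times K$ matrix, with columns

$$
D_{b,a}=\frac{\Omega^a_{t_{b-1}}\Delta_bW}{\sqrt{dh_b}},\qquad \Xi_b=\frac{\Delta_bW^Z}{\sqrt{dh_b}} .
$$

Let $S=(1_{\{b<b'\}})_{b,b'\le K}\otimes I_q$. For a matrix function $u$, let $\langle u\rangle$ be the block diagonal matrix of its averages over the $K$ intervals. Finally, set

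$$
\tilde B^a_t=\sum_{b'<b}\Omega^a_{t_{b'-1}}\Delta_{b'}W,\qquad t\in[t_{b-1},t_b).
$$

Assumption 1 gives $E\|\Omega^a_t\|_F^4\le d\,E\|\Omega^a_t\Omega_t^{a\top}\|_F^2\lesssim d^2$. In particular, $D$ is tame.

**Lemma 1 (Reduction).** We have $B=\tilde B+\Lambda+H$, where all three processes are adapted and the columns of all the $\Lambda_t$ lie in one random subspace of dimension $o(K)$. For large $d$,

$$
E\int_0^1\|H_t\|_F^2\,dt\le Cd/K,
$$

with $C$ depending only on Assumption 1. Under Assumption 2, $(H,W^Z)$ is Gaussian given $\mathcal H$.

*Proof.* Let $V^a$ be the integral against $W$ of $\Omega^a$ frozen at the points $t_{b-1}$, and put $U=B-V$. Then $E\|V_t-\tilde B_t\|_F^2\lesssim d/K$.

Take a second, equidistant grid with $K'\le K$ cells, and let $t'$ be its last point not after $t$. Define

$$
\Lambda_t^a=U^a_{t'}+\Gamma^a_{t'}(W^0_t-W^0_{t'}).
$$

These vectors span $O(K')$ dimensions. By the Itô isometry,

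$$
E\|U_t-\Lambda_t\|_F^2\lesssim\frac d{K'}\Big\{\frac1{K'}+\omega\Big(\frac2{K'}\Big)\Big\}.
$$

If $K'/K\to0$ slowly enough, the term in braces is at most $K'/K$. Now take $H=(V-\tilde B)+(U-\Lambda)$. Given $\mathcal H$, this is an affine function of $(B,\Gamma,W^Z)$, which proves the last claim. □

**Lemma 2 (Near orthogonality of the increments).** The sequence $D^\top D-\langle v\rangle$ is negligible. Under Assumption 2, so are $\Xi^\top D-\langle w^\top\rangle$ and $\langle w\rangle\langle w^\top\rangle-\langle ww^\top\rangle$.

*Proof.* Write $v^{(d)}_t=d^{-1}(\operatorname{tr}\Omega^a_t\Omega^{b\top}_t)_{a,b}$. Given the past, the $b$th diagonal block of $D^\top D$ has mean $v^{(d)}_{t_{b-1}}$. Its entries are Gaussian quadratic forms, with expected conditional variance $O(1/d)$.

The processes $v^{(d)}$ are bounded in $L^2$ and equicontinuous in $L^1$. Hence $\sup_tE\|v^{(d)}_t-v_t\|\to0$. The block diagonal part of $D^\top D$ therefore differs from $\langle v\rangle$ by a matrix of expected nuclear norm $o(K)$. Its own expected squared Frobenius norm is $O(K)$.

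Let $z^2<\infty$ be the expected squared Frobenius norm of the remaining part. Conditioning at time $t_{b'-1}$, and writing $\Omega=\Omega^{a'}_{t_{b'-1}}$, we get

$$
E\sum_{b<b'}\sum_a(D_{b,a}^\top D_{b',a'})^2
\le\frac1dE\operatorname{tr}(\Omega\Omega^\top DD^\top)
\lesssim d^{-1/2}\big(E\|D^\top D\|_F^2\big)^{1/2}.
$$

Summing over $b'$ and $a'$ gives $z^2\lesssim Kd^{-1/2}(z+\sqrt K)$. Thus $z^2\lesssim K^2/d+K^{3/2}d^{-1/2}=o(K)$, which proves the first claim.

The second claim follows by adjoining $\Omega^0$ to $\Omega^1,\dots,\Omega^q$. The enlarged limiting Gram matrix is positive semidefinite, so $ww^\top\le v$ and $w\in L^2[0,1]$ almost surely. The interval averages of $w$ then converge to $w$ in $L^2[0,1]$, which gives the third claim. □

**Lemma 3 (Weighted summation matrices).** The sequence $S$ is tame. For every integrable positive semidefinite $u$ and every $x>0$,

$$
\frac{\mathcal N(x;S^\top\langle u\rangle S)}K\to\Phi(x;u):=\frac2\pi\int_0^1\sum_{a=1}^q\arcsin\min\Big\{1,\sqrt{\frac{\lambda_a(u_t)}{4x}}\Big\}\,dt .
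$$

The function $\Phi$ is continuous in $(x,u)\in(0,\infty)\times L^1$, and $\sqrt x\,\Phi(x;u)\to\ell(u)/\pi$ as $x\to\infty$.

*Proof.* The nonzero singular values of $(1_{\{b<b'\}})$ are

$$
\Big\{2\sin\frac{(2i-1)\pi}{4K-2}\Big\}^{-1},\qquad 1\le i<K .
$$

This gives $\nu(x;S)\lesssim K/x$, and it proves the limit for constant $u$.

Next let $u$ be a step function. Deleting the entries of $S$ that connect different steps is a change of bounded rank. So is deleting the intervals that contain a jump. The limit is therefore the sum of the limits for the steps.

In general, choose a positive semidefinite step function $u'$ with $\int\|u-u'\|\le\varepsilon$. The nuclear norm of $\langle u-u'\rangle$ is $O(\varepsilon K)$. By (2), for all $\delta,z>0$,

$$
\nu(\delta;S^\top\langle u-u'\rangle S)\lesssim K/z+\varepsilon z^2K/\delta .
$$

Let $\varepsilon\to0$, then $z\to\infty$, then $\delta\to0$. The stated properties of $\Phi$ follow from dominated convergence. □

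## Appendix B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Define $\mathcal T_B:L^2([0,1];\mathbb R^q)\to\mathbb R^d$ by $\mathcal T_Bf=\int B_tf_t\,dt$. Then $A=\mathcal T_B\mathcal T_B^*$, so $\mathcal N(d/k^2;A)=\nu(\sqrt d/k;\mathcal T_B)$.

Fix $L>0$, and use $K=\lceil Lk\rceil$ equal intervals. By Lemma 1, $\mathcal T_\Lambda$ has rank $o(k)$, and

$$
E\,\nu(\delta\sqrt d/k;\mathcal T_H)\le\frac{Ck}{\delta^2L}.
$$

The operator $\mathcal T_{\tilde B}$ has the same nonzero singular values as $\sqrt d\,DS/K$. Lemmas 2 and 3 give

$$
k^{-1}\nu\big((1\pm\delta)\sqrt d/k;\ \mathcal T_{\tilde B}\big)\xrightarrow{p}L\,\Phi\big((1\pm\delta)^2L^2;v\big).
$$

As $L\to\infty$, the right side tends to $\ell/\{\pi(1\pm\delta)\}$. Apply (2), and let $d\to\infty$, $L\to\infty$, and $\delta\to0$, in that order. This proves the first limit.

Replacing $k$ by $k/x$ gives $k^{-1}\mathcal N(x^2d/k^2;A)\xrightarrow{p}\ell/(\pi x)$ for each $x>0$. Inverting these monotone functions gives the second limit.

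By the second limit and monotonicity, for $L>1$,

$$
\frac kd\sum_{k<j\le Lk}\lambda_j(A)\xrightarrow{p}\frac{\ell^2}{\pi^2}\Big(1-\frac1L\Big).
$$

For the remaining terms, use Lemma 1 with $K=\lfloor Lk/(q+1)\rfloor$. The rank of $\mathcal T_{\tilde B+\Lambda}$ is eventually at most $Lk$. By the Eckart–Young theorem, $\sum_{j>Lk}\lambda_j(A)\le\int\|H_t\|_F^2dt$, which has mean $O(d/(Lk))$. Letting $L\to\infty$ gives the third limit.

Finally, $\|\Sigma-A\|\le C=o(d/k^2)$ when $k=o(\sqrt d)$. □

*Proof of Corollary 1.* By (2) and (3),

$$
\nu(\delta d/k^2;\hat\Sigma-\Sigma)=O_p(a_n^2k^4)=o_p(k)
$$

for each $\delta>0$. So the counting limit of Theorem 1 holds for $\hat\Sigma$, and (i) follows by inversion. For (ii), note that $\hat q=\mathcal N(d\mathcal G;\hat\Sigma)$, and take $k=\mathcal G^{-1/2}$. □

## Appendix C. The Noise Resolvent at the Edge

In this appendix, $d/m\to y\in[0,\infty)$ and $N=(md)^{1/4}=o(d)$. Note that $N\lesssim\sqrt m$ and $d/N^2=N^2/m$. Negligibility and tameness refer to $K\asymp N$.

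Let $G$ be a $d\times m$ matrix of iid standard Gaussian variables, with columns $G_j$. Let $GG^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u_i$. Put $x_i=(\lambda_i-d-m)/N^2$. We use four standard facts.

**(F1)** The nonzero eigenvalues have joint density proportional to
$$\prod_i\lambda_i^{(|m-d|-1)/2}e^{-\lambda_i/2}\prod_{i<l}(\lambda_i-\lambda_l)$$
(Muirhead 1982, chap. 3).

**(F2)** $E\sqrt{\lambda_1}\le\sqrt d+\sqrt m$ (Davidson and Szarek 2001). Also $\operatorname{var}\sqrt{\lambda_1}\le1$, by the Gaussian Poincaré inequality.

**(F3)** The measure $\sum_i(\lambda_i/md)\,\delta_{x_i}$ converges weakly in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$. For $y>0$, this is the size-biased form of the theorem of Marchenko and Pastur (1967). For $y=0$, it follows from Bai and Yin (1988). For $\theta\ge1$,
$$\int\frac{\mathrm{sc}(dx)}{\theta+\theta^{-1}-x}=\frac1\theta .$$

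**(F4)** Suppose that the law of a symmetric $p\times p$ matrix $J$ is invariant under orthogonal conjugation. Given its eigenvalues, each entry of $J-p^{-1}(\operatorname{tr}J)I$ has second moment at most $2p^{-2}\operatorname{tr}J^2$.

**Lemma 4 (Truncated resolvent).** Suppose that $\tau\ge\sqrt d+\sqrt m-O(1)$ and $(\tau^2-d-m)/N^2\to\theta+\theta^{-1}$. There are integers $i_0=o(N)$ such that $P(\lambda_{i_0+1}<\tau^2)\to1$, and such that

$$
Q=\sum_{i>i_0}\frac{u_iu_i^\top}{\tau^2-\lambda_i}
$$

satisfies

$$
\|Q\|=o_p\Big(\frac Nm\Big),\qquad
\frac{\operatorname{tr}(G^\top QG)}{N^2}\xrightarrow{p}\frac1\theta,\qquad
\frac{N^2\operatorname{tr}Q}{d}\xrightarrow{p}\frac1{\sqrt y+\theta}.
$$

When $\lambda_{i_0+1}<\tau^2$, every symmetric $\Delta$ satisfies

$$
\big|\mathcal N(\tau^2;GG^\top+\Delta)-\mathcal N(1;Q^{1/2}\Delta Q^{1/2})\big|\le i_0. \tag{6}
$$

*Proof.* Let $f$ be the density in (F1). It vanishes at $\lambda_1=\lambda_2$, so $\partial(\lambda_1f)/\partial\lambda_1$ integrates to zero. Writing this out, and using (F2), gives

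$$
E\sum_{i\ge2}\frac{\lambda_i}{\lambda_1-\lambda_i}=\frac{E\lambda_1-d-m+1}{2}\le N^2+1 .
$$

Set

$$
a_i=\frac{\lambda_i}{N^2(\lambda_1-\lambda_i)}=\frac{\lambda_i/md}{x_1-x_i},
$$

so that $E\sum_{i\ge2}a_i\le1+o(1)$.

By (F2) and (F3), $x_i\xrightarrow{p}2$ whenever $1\le i=o(d)$. Hence the sum of the $a_i$ with $x_i\le2-\delta$ converges in probability to $\int_{-2}^{2-\delta}(2-x)^{-1}\mathrm{sc}(dx)$. This integral tends to 1 as $\delta\to0$. Fatou's lemma now yields

$$
\lim_{\delta\to0}\limsup_d\,E\sum_{i\ge2:\ x_i>2-\delta}a_i=0. \tag{7}
$$

Fix $\varepsilon>0$ and let $i=\lceil\varepsilon N\rceil$. The $a_l$ decrease in $l$, so (7) gives $ia_{i+1}=o_p(1)$. Since $\lambda_{i+1}$ is of order $m$,

$$
(\lambda_1-\lambda_{i+1})\,N/m\xrightarrow{p}\infty .
$$

By a diagonal argument, the same holds for some $i=i_0=o(N)$.

On the other hand, (F2) gives $(\lambda_1-\tau^2)_+=O_p(\sqrt m)=O_p(m/N)$. Thus, with probability tending to one,

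$$
\tau^2-\lambda_i\ge(\lambda_1-\lambda_i)/2\quad\text{for all }i>i_0 .
$$

This proves the bound on $\|Q\|$. It also shows that the terms of

$$
\frac{\operatorname{tr}(G^\top QG)}{N^2}=\sum_{i>i_0}\frac{\lambda_i}{N^2(\tau^2-\lambda_i)}
$$

are at most $2a_i$. By (7) and (F3), the sum converges to $1/\theta$.

The limit of $\operatorname{tr}Q$ follows from

$$
\tau^2\operatorname{tr}Q=d-i_0+\operatorname{tr}(G^\top QG),\qquad \tau^2\sim(\sqrt d+\theta\sqrt m)(\sqrt d+\sqrt m/\theta).
$$

For (6), compress $GG^\top+\Delta-\tau^2I$ to the range of $Q$. This changes the number of positive eigenvalues by at most $i_0$. Then apply Sylvester's law of inertia. □

Let $\mathcal E$ be the event that $\lambda_{i_0+1}<\tau^2$, $\lambda_1\le Cm$, and $\operatorname{tr}Q\le2d/N^2$. It depends only on the eigenvalues, and $P(\mathcal E)\to1$ if $C$ is large.

**Lemma 5 (Quadratic forms in the resolvent).**

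(i) Suppose that $Y$ is independent of $G$, has $O(N)$ columns, and $Y/N$ is tame. Then
$$Y^\top QY-\frac{Y^\top Y}{N^2(\sqrt y+\theta)}$$
is negligible.

(ii) All but $o_p(N)$ of the indices $j$ satisfy $G_j^\top QG_j\le\sqrt y+2$.

(iii) If $h=h_0+\sum_jP_jG_j$, where $(h_0,P_1,\dots,P_m)$ is independent of $G$, then
$$E[h^\top Qh;\mathcal E]\lesssim N^{-2}E|h|^2 .$$

*Proof.* (i) Write $Y=VY_1$, where $V$ is a function of $Y$ with $O(N)$ orthonormal columns. By (F4), the matrix $N^2\{V^\top QV-d^{-1}(\operatorname{tr}Q)I\}$ has conditional expected squared Frobenius norm at most

$$
CN^6d^{-2}\|Q\|\operatorname{tr}Q=o_p(N).
$$

It is therefore negligible. Multiply on both sides by the tame matrix $Y_1/N$, and use Lemma 4.

(ii) The matrix $J=G^\top QG$ is orthogonally invariant. We have $m^{-1}\operatorname{tr}J\xrightarrow{p}\sqrt y/\theta$ and $\operatorname{tr}J^2\le\tau^2\|Q\|\operatorname{tr}J=o_p(N^3)$. By (F4) and Chebyshev's inequality, the conditional expected number of exceptions is $o_p(N^3/m)=o_p(N)$.

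(iii) Changing the sign of a column of $G$ preserves the law of $G$ and leaves $GG^\top$ unchanged. So all cross terms vanish. Permuting the columns shows that $E[G_jG_j^\top\mid GG^\top]=GG^\top/m$, which is at most $CI$ on $\mathcal E$. Orthogonal invariance gives $E[Q;\mathcal E]\le2N^{-2}I$. Hence

$$
E[h^\top Qh;\mathcal E]\lesssim N^{-2}\Big(E|h_0|^2+\sum_jE\|P_j\|_F^2\Big)=N^{-2}E|h|^2 .\qquad\square
$$

## Appendix D. Proof of Theorem 2

Let $R=\sqrt m\,[r_1,\dots,r_m]/\varsigma$. The count in (5) is $\nu(\tau;R)$. The matrix $G$ with columns

$$
G_j=\frac{\sqrt m}{\varsigma}\Big(\sigma\int\phi_j\,dW^Z+\epsilon_j\Big)
$$

is standard Gaussian and independent of $\mathcal H$.

**Step 1: Reduction.** The $\epsilon'_j$ contribute to $R$ a matrix of squared Frobenius norm $O_p(N)$. It has at most $O_p(N)/z^2$ singular values above $z$. Since the hypotheses on $\tau$ also hold for $\tau\pm z$, (2) allows us to assume that $\epsilon'_j=0$.

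Fix $L>0$. Take $K=\lceil LN\rceil$ and $t_b=\lfloor bm/K\rfloor/m$, and apply Lemma 1. The contribution of $\Lambda$ to $R$ has rank $o(N)$, and we discard it. This leaves $R=G+M+T$, with columns

$$
M_j=\frac{\sqrt m}\varsigma\int\phi_j\tilde B\,dF,\qquad T_j=\frac{\sqrt m}\varsigma\int\phi_jH\,dF .
$$

**Step 2: Separating the noise that drives the loadings.** Block $b$ contains $g_b=mh_b\to\infty$ returns. Let $F_b$ be the $q\times g_b$ matrix whose columns are the $\int\phi_j\,dF$ in that block. Let $F_b^\circ$ be $F_b$ with its row means removed.

Choose an $\mathcal H$-measurable orthonormal basis of $\mathbb R^m$ in three groups:

- the $K$ normalized block indicators;
- the $Kq$ columns of the matrices $F_b^{\circ\top}(F_b^\circ F_b^{\circ\top})^{-1/2}$, each supported on its block;
- any completion.

In this basis, $G$ becomes $[G^{(1)},G^{(2)},G^{(0)}]$ and $M$ becomes $[M^{(1)},M^{(2)},0]$. The blocks of the latter are

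$$
M^{(1)}_b=\frac{\sqrt m}{\varsigma}\tilde B_{t_{b-1}}\frac{F_b\mathbf 1}{\sqrt{g_b}},\qquad
M^{(2)}_b=\frac{\sqrt m}{\varsigma}\tilde B_{t_{b-1}}(F_b^\circ F_b^{\circ\top})^{1/2}.
$$

Put $G_*=[G^{(1)},G^{(2)}]$ and $Y=G_*+[M^{(1)},M^{(2)}]$. Then

$$
(G+M)(G+M)^\top=G^{(0)}G^{(0)\top}+YY^\top,\qquad GG^\top=G^{(0)}G^{(0)\top}+G_*G_*^\top . \tag{8}
$$

Given $\mathcal H$, both $\tilde B$ and $D$ are functions of $\Xi$. Moreover, $\operatorname{cov}(\Delta_bW^Z,G_j)$ equals $\varrho m^{-1/2}I$ for every $j$ in block $b$, and it is zero otherwise. It follows that $G^{(2)}$ and $G^{(0)}$ are standard Gaussian, independent of each other and of $(\mathcal H,\Xi,G^{(1)})$. In particular, $G^{(0)}$ is independent of $(Y,G_*)$.

The same covariance calculation gives

$$
G^{(1)}=\varrho\sqrt d\,\Xi+\sqrt{1-\varrho^2}\,G', \tag{9}
$$

with $G'$ standard Gaussian and independent of $(\mathcal H,\Xi)$.

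**Step 3: The spectrum of $Y^\top Y$.** Write $\simeq$ for equality up to a negligible sequence. Uniformly in $b$, we have $KF^\circ_bF_b^{\circ\top}\to I_q$ and $\sqrt{K/g_b}\,F_b\mathbf 1\to0$ in $L^2$. Since $D$ and $S$ are tame,

$$
M^{(1)}/N\simeq0,\qquad M^{(2)}/N\simeq DS/(\varsigma L).
$$

Second moment calculations give

$$
G_*^\top G_*/N^2\simeq\sqrt y\,I,\qquad G^{(2)\top}D/N\simeq0,\qquad G'^\top D/N\simeq0 .
$$

Thus $G_*/N$ and $Y/N$ are tame. Since $\sqrt d/N\to y^{1/4}$, Lemma 2 and (9) yield

$$
\frac{Y^\top Y}{N^2}\simeq\sqrt y\,I+
\begin{pmatrix}
0&\dfrac{\varrho y^{1/4}}{\varsigma L}\langle w^\top\rangle S\\[2mm]
\dfrac{\varrho y^{1/4}}{\varsigma L}S^\top\langle w\rangle&\dfrac{S^\top\langle v\rangle S}{\varsigma^2L^2}
\end{pmatrix}.
$$

To count eigenvalues above $\sqrt y+x$, where $x>0$, subtract that multiple of $I$. The upper left block becomes $-xI$. By its Schur complement, the count for the right side equals

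$$
\mathcal N\Big(x\varsigma^2L^2;\ S^\top\Big\{\langle v\rangle+\frac{\varrho^2\sqrt y}{x}\langle w\rangle\langle w^\top\rangle\Big\}S\Big).
$$

By Lemmas 2 and 3,

$$
\frac{\mathcal N(\sqrt y+x;\ Y^\top Y/N^2)}{N}\xrightarrow{p}\Psi_L(x):=L\,\Phi\Big(x\varsigma^2L^2;\ v+\frac{\varrho^2\sqrt y}{x}ww^\top\Big). \tag{10}
$$

As $L\to\infty$, $\Psi_L(x)$ tends to

$$
\Psi(x)=\frac1{\pi\varsigma}\,\ell\Big(\frac vx+\frac{\varrho^2\sqrt y}{x^2}ww^\top\Big).
$$

Both $\Psi_L$ and $\Psi$ are continuous, and $\Psi(\theta)$ is the right side of (5).

**Step 4: The remainder.** The matrix $T$ depends on $G$. At the edge, a bound on its ordinary norm would not suffice, so we measure it through the resolvent $Q$ of Lemma 4.

Each column $h$ of $H_t$ is jointly Gaussian with $G$, given $\mathcal H$. Regressing $h$ on $G$ puts it in the form required by Lemma 5(iii). With Lemma 1, this gives

$$
m\,E\Big[\int_0^1\|Q^{1/2}H_t\|_F^2\,dt;\ \mathcal E\Big]\lesssim\frac{md}{N^2K}\le\frac NL. \tag{11}
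$$

The process $F$ remains a Brownian motion when $W^Z$ and the $\epsilon_j$ are added to the initial $\sigma$-field. We may therefore apply the Itô isometry with $G$ treated as known. Call $j$ *good* if it satisfies the bound in Lemma 5(ii). By (11), both

$$
\|Q^{1/2}T\|_F^2\qquad\text{and}\qquad\Big\|\sum_{j\text{ good}}Q^{1/2}T_jG_j^\top Q^{1/2}\Big\|_F^2
$$

have expectation at most $CN/L$ on $\mathcal E$, with $C$ independent of $L$. The other indices contribute rank $o_p(N)$.

For small $\delta>0$, put

$$
\Delta_\pm=TG^\top+GT^\top\pm2\delta^{-1}TT^\top .
$$

Then (2) shows that

$$
\nu(\delta;Q^{1/2}\Delta_\pm Q^{1/2})\le\zeta+o_p(N),\qquad\text{where }\zeta\ge0\text{ and }E\zeta\le\frac{CN}{\delta^2L}. \tag{12}
$$

**Step 5: Counting.** We have

$$
\pm(TM^\top+MT^\top)\le\delta MM^\top+\delta^{-1}TT^\top,\qquad MM^\top\le2YY^\top+2G_*G_*^\top .
$$

By (8), $RR^\top-GG^\top$ therefore lies between the two matrices

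$$
(1\pm2\delta)YY^\top-(1\mp2\delta)G_*G_*^\top+\Delta_\pm .
$$

Apply (6). Remove $\Delta_\pm$ by (12), which moves the level from $1$ to $1\mp\delta$. Divide by $1\mp\delta$, apply (6) in the reverse direction, and use (8). Up to an error $\zeta+o_p(N)$, we find that $\nu(\tau;R)$ lies between the two counts

$$
\mathcal N\big(\tau^2;\ G^{(0)}G^{(0)\top}+(1\pm4\delta)YY^\top\pm4\delta\,G_*G_*^\top\big). \tag{13}
$$

The matrix $G^{(0)}$ has $m-O(N)$ columns, so Lemmas 4 and 5 apply to it with the same $\tau$, $y$, and $\theta$. Let $Q_0$ be its truncated resolvent. By Step 2, $Q_0$ is independent of $(Y,G_*)$. Lemma 5(i) gives

$$
G_*^\top Q_0G_*\simeq\frac{\sqrt y}{\sqrt y+\theta}\,I,\qquad Y^\top Q_0Y\simeq\frac{Y^\top Y}{N^2(\sqrt y+\theta)} .
$$

In particular, $G_*^\top Q_0G_*$ has only $o_p(N)$ eigenvalues above 1.

Put $\kappa_\pm=(1\mp4\delta)/(1\pm4\delta)$. By (6) for $G^{(0)}$, the upper count in (13) is at most $\mathcal N(\kappa_+;Y^\top Q_0Y)+o_p(N)$. The lower count is at least $\mathcal N(\kappa_-;Y^\top Q_0Y)-o_p(N)$. By (10), for small $\delta$,

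$$
N^{-1}\mathcal N(\kappa_\pm;Y^\top Q_0Y)\xrightarrow{p}\Psi_L\big(\kappa_\pm(\sqrt y+\theta)-\sqrt y\big).
$$

Let $d\to\infty$, then $L\to\infty$, then $\delta\to0$. The error $\zeta/N$ vanishes by (12), and both bounds tend to $\Psi(\theta)$. This proves (5). □

## References

Aït-Sahalia, Y., and Xiu, D. (2017), "Using Principal Component Analysis to Estimate a High Dimensional Factor Model With High-Frequency Data," *Journal of Econometrics*, 201, 384–399.

Bai, J., and Ng, S. (2002), "Determining the Number of Factors in Approximate Factor Models," *Econometrica*, 70, 191–221.

Bai, Z. D., and Yin, Y. Q. (1988), "Convergence to the Semicircle Law," *The Annals of Probability*, 16, 863–875.

Baik, J., Ben Arous, G., and Péché, S. (2005), "Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices," *The Annals of Probability*, 33, 1643–1697.

Baik, J., and Silverstein, J. W. (2006), "Eigenvalues of Large Sample Covariance Matrices of Spiked Population Models," *Journal of Multivariate Analysis*, 97, 1382–1408.

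Bates, B. J., Plagborg-Møller, M., Stock, J. H., and Watson, M. W. (2013), "Consistent Factor Estimation in Dynamic Factor Models With Structural Instability," *Journal of Econometrics*, 177, 289–304.

Benaych-Georges, F., and Nadakuditi, R. R. (2012), "The Singular Values and Vectors of Low Rank Perturbations of Large Rectangular Random Matrices," *Journal of Multivariate Analysis*, 111, 120–135.

Birman, M. S., and Solomyak, M. Z. (1970), "Asymptotic Behavior of the Spectrum of Weakly Polar Integral Operators," *Mathematics of the USSR–Izvestiya*, 4, 1151–1168.

Breitung, J., and Eickmeier, S. (2011), "Testing for Structural Breaks in Dynamic Factor Models," *Journal of Econometrics*, 163, 71–84.

Cai, T. T., Han, X., and Pan, G. (2020), "Limiting Laws for Divergent Spiked Eigenvalues and Largest Nonspiked Eigenvalue of Sample Covariance Matrices," *The Annals of Statistics*, 48, 1255–1280.

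Chen, D., Mykland, P. A., and Zhang, L. (2020), "The Five Trolls Under the Bridge: Principal Component Analysis With Asynchronous and Noisy High Frequency Data," *Journal of the American Statistical Association*, 115, 1960–1977.

Dai, C., Lu, K., and Xiu, D. (2019), "Knowing Factors or Factor Loadings, or Neither? Evaluating Estimators of Large Covariance Matrices With Noisy and Asynchronous Data," *Journal of Econometrics*, 208, 43–79.

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (Vol. 1), Amsterdam: North-Holland, pp. 317–366.

Garoni, C., and Serra-Capizzano, S. (2017), *Generalized Locally Toeplitz Sequences: Theory and Applications* (Vol. I), Cham: Springer.

Gersing, P., Barigozzi, M., Rust, C., and Deistler, M. (2023), "The Canonical Decomposition of Factor Models: Weak Factors Are Everywhere," arXiv:2307.10067.

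Huang, J. (2018), "Mesoscopic Perturbations of Large Random Matrices," *Random Matrices: Theory and Applications*, 7, 1850004.

Johnstone, I. M. (2001), "On the Distribution of the Largest Eigenvalue in Principal Components Analysis," *The Annals of Statistics*, 29, 295–327.

Kong, X.-B., Lin, J.-G., Liu, C., and Liu, G.-Y. (2023), "Discrepancy Between Global and Local Principal Component Analysis on Large-Panel High-Frequency Data," *Journal of the American Statistical Association*, 118, 1333–1344.

Laloux, L., Cizeau, P., Bouchaud, J.-P., and Potters, M. (1999), "Noise Dressing of Financial Correlation Matrices," *Physical Review Letters*, 83, 1467–1470.

Marchenko, V. A., and Pastur, L. A. (1967), "Distribution of Eigenvalues for Some Sets of Random Matrices," *Mathematics of the USSR–Sbornik*, 1, 457–483.

Muirhead, R. J. (1982), *Aspects of Multivariate Statistical Theory*, New York: Wiley.

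Onatski, A., and Wang, C. (2021), "Spurious Factor Analysis," *Econometrica*, 89, 591–614.

Onatski, A., and Wang, C. (2022), "Spectral Distribution of the Sample Covariance of High-Dimensional Time Series With Unit Roots," *Statistica Sinica*, 32, 43–63.

Reiß, M., and Winkelmann, L. (2023), "Inference on the Maximal Rank of Time-Varying Covariance Matrices Using High-Frequency Data," *The Annals of Statistics*, 51, 791–815.

Zhang, B., Pan, G., and Gao, J. (2018), "CLT for Largest Eigenvalues and Unit Root Testing for High-Dimensional Nonstationary Time Series," *The Annals of Statistics*, 46, 2186–2215.
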